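# Interdicting facilities in near-linear time on trees with few hubs

Claude

*Autonomous unpublished manuscript*

**Abstract**
An interdictor removes $r$ edges from a network with $n$ nodes in order to separate as many customers as possible from a given set of facilities. Fröhlich and Ruzika proved that this problem is solvable in polynomial time on trees. We solve it deterministically in time $O(Dn\log^4 n)$, provided that each single customer can be cut off by removing at most $D$ edges. On trees of bounded degree, this is near-linear for every budget. The algorithm returns the optimal values of all budgets at once and extends to graphs of fixed treewidth. It also tolerates $h$ exceptional customers, called hubs, at the price of a factor polynomial in $h$. For fixed treewidth without any restriction on hubs, an adaptation of known techniques gives time $O(n^{1+\varepsilon}\sqrt r)$. Finally, for every fixed treewidth bound of at least two, we show that computing the optimal values of all budgets has the same time exponent as bounded monotone $(\min,+)$-convolution, whose best known exponent is $3/2$. All results concern unit edge costs and unit customer weights.

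**Keywords** Network interdiction · Network location · Dynamic programming · Trees · Min-plus convolution

**Mathematics Subject Classification** 90C27 · 90B80 · 90C39 · 05C05

## 1 Introduction

A facility is useful only to the customers who can reach it. Location planning therefore leads to the question of how much service is lost when a few links of the network fail in the worst possible way. The number of failures is rarely known in advance, so one would like the answer for every number.

In this article, we study the running time of this problem in the model of Fröhlich and Ruzika (2022). We are given a network with $n$ nodes, some of which are facilities, and a budget $r$. The goal is to delete at most $r$ edges such that as many nodes as possible have no path to a facility. The related covering version is NP-complete on general graphs (Fröhlich and Ruzika 2021), and a median version on trees is studied by Leiß et al. (2023). After merging all facilities into one node, the problem becomes the minimum-size bounded-capacity cut problem of Hayrapetyan et al. (2005).

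The main theorem of Fröhlich and Ruzika (2022) states polynomial solvability on trees. Their algorithm is not tuned for speed, and their bound for one of its subroutines is already $O(n^4)$. Abbasi et al. (2026) give a dynamic program with running time $O(nr^2)$, which also allows customer weights and bounded treewidth. On trees, the usual accounting for merging tables lowers this to $O(nr)$. These bounds are at least quadratic if $r=\Theta(n)$.

The bottleneck of such dynamic programs is $(\min,+)$-convolution (cf. Cygan et al. 2019). The general convolution problem was recently solved in truly subquadratic time (Alman and Vassilevska Williams 2026), with an exponent close to two. For monotone sequences with linearly bounded entries, the best known exponent is $3/2$ (Chi et al. 2022; Jin et al. 2026). Eiben et al. (2021) used an earlier algorithm of this kind, due to Chan and Lewenstein (2015), for bisection in graphs of bounded treewidth. Their method carries over to our problem and gives the exponent $3/2$, as we record in Proposition 1. We regard this as the benchmark to beat.

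Near-linear bounds are known for sequences with more structure. Bateni et al. (2018) split a tree of bounded degree into two parts of prescribed sizes in near-linear time, using that the optimal cut has $O(\log n)$ edges. In our problem, optimal cuts may have $\Theta(n)$ edges even on a path. Bringmann and Cassis (2023) convolve two sequences quickly if both are close to convex, and they apply this to knapsack problems.

The contribution of this paper is to show that the interdiction problem has such a convex structure, and to exploit it. Fix an integer $D\ge1$, and call a customer a *hub* if more than $D$ edges are needed to cut it off. If there are $h$ hubs, we solve the problem on trees, and on graphs of any fixed treewidth, in time

$$O\big(D\,(h+1)^{O(1)}\,n\log^4 n\big).$$

This bound does not depend on $r$ and covers the optimal values of all budgets. It is $O(n\log^4n)$ on trees of bounded degree and $O(n\log^5n)$ on almost all labeled trees, wherever the facilities are placed. In these cases it is optimal up to logarithmic factors. We also show that, from treewidth two on and with unrestricted hubs, computing the values of all budgets is as hard as bounded monotone convolution. For trees with many hubs, we prove neither a near-linear algorithm nor a lower bound.

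Sect. 2 fixes the notation and states the results that we quote. The algorithm is developed in Sect. 3, and Sect. 4 contains the reduction from convolution. Sect. 5 concludes.

## 2 Definitions and problem setup

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ nodes and treewidth at most $t$. Trees have $t=1$. The number $t$ is fixed, and hidden constants may depend on it. In particular, $|E|=O(n)$.

The nodes of a given set $S\subseteq V$ are *facilities*, and all other nodes are *customers*. For $R\subseteq E$, a customer is *non-reachable* if it has no path to a facility in $G\setminus R$. Let $\mathsf{nr}(R)$ be the number of non-reachable customers.

**Problem 1**

Input: A graph $G$ of treewidth at most $t$, a set $S\subseteq V$, an integer $r\ge1$

Task: Maximize $\mathsf{nr}(R)$ over all $R\subseteq E$ with $|R|\le r$, and return an optimal set.

We write $z(r)$ for the optimal value and call $z(0),\dots,z(|E|)$ the *interdiction curve*. We work with the inverse function

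$$c(k):=\min\{|R| : \mathsf{nr}(R)\ge k\},\qquad 0\le k\le |V\setminus S|.$$

Since $z(r)=\max\{k: c(k)\le r\}$, either function yields the other in linear time. Equivalently, $c(k)$ is the minimum of $|\delta(Y)|$ over all sets $Y$ of at least $k$ customers, where $\delta(Y)$ is the set of edges with exactly one end in $Y$.

**Definition 1** The *connectivity* $\kappa(v)$ of a customer $v$ is the least number of edges whose removal makes $v$ non-reachable. For an integer threshold $1\le D\le n$, a customer $v$ with $\kappa(v)>D$ is a *hub*. The number of hubs is denoted by $h$.

We always have $\kappa(v)\le\deg(v)$. In a tree, we also have $\kappa(v)\le|S|$.

Intervals of indices consist of integers. For sequences $f$ on $[0,p]$ and $g$ on $[0,q]$, the *convolution* is

$$(f\oplus g)(k):=\min\{f(i)+g(j): i+j=k\},\qquad k\in[0,p+q].$$

It is associative and commutative, and it distributes over pointwise minima, in which missing entries count as $\infty$. We call $g$ *$H$-near-convex* if $g(j)\le\check g(j)+H$ for all $j$, where $\check g$ is the lower convex hull of $g$.

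We use a word RAM with words of $O(\log n)$ bits. Two polynomials with $0/1$ coefficients and degree $d\le n^{O(1)}$ can be multiplied in time $O(d\log n)$. We also use the following two results. The second one is needed only for Proposition 1.

**Fact 1** (Bodlaender 1996; Bodlaender and Hagerup 1998) *In time $O(n)$, one can compute a rooted binary tree decomposition of $G$ with $O(n)$ bags and depth $O(\log n)$ in which every bag has at most $\tau:=3t+3$ nodes.*

**Fact 2** (Jin et al. 2026, Theorem 1.3, derandomizing Chi et al. 2022 and Bringmann et al. 2024) *Let $\varepsilon>0$ be fixed and $1\le M\le m$. Two non-decreasing sequences with at most $m$ entries each, all in $\{0,\dots,M\}$, can be convolved deterministically in time $O(m^{1+\varepsilon}\sqrt M)$.*

## 3 Algorithmic approach

We first give the interdictor an additional option: any customer other than a hub may be cut off at the flat price $D$. This does not change the optimum, but it will allow us to glue different strategies together cheaply.

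**Definition 2** A *labeling* of a node set assigns to each node one of the labels $0,1,*$, such that facilities receive $0$ and hubs do not receive $*$. An edge is *cut* if one end has label $0$ and the other has label $1$. The *gain* of a labeling is the number of nodes with a label other than $0$. Its *cost* is the number of cut edges plus $D$ times the number of labels $*$.

**Lemma 1** *The value $c(k)$ is the least cost of a labeling of $V$ with gain at least $k$. Moreover, for any labeling, the nodes with a nonzero label can be separated from $S$ by an edge set whose size is at most the cost of the labeling.*

***Proof*** Given $R\subseteq E$, label the non-reachable customers by $1$ and all other nodes by $0$. The gain is $\mathsf{nr}(R)$, and every cut edge belongs to $R$.

Conversely, take a labeling. Let $R$ consist of its cut edges and, for every node $v$ labeled $*$, of $\kappa(v)\le D$ edges that make $v$ non-reachable. Then $|R|$ is at most the cost. Suppose that $G\setminus R$ contains a path from a node with a nonzero label to a facility. All nodes of this path are reachable, so none has label $*$. The path thus leads from label $1$ to label $0$ and contains a cut edge, a contradiction. □

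Fix a decomposition as in Fact 1, and let $B_x$ be the node set of bag $x$. By attaching empty bags, we may assume that all leaves are empty and that every other bag has two children. A node of $G$ is *owned* by the highest bag containing it. An edge is owned by the highest bag containing both of its ends.

Let $U_x$ and $E_x$ be the nodes and edges owned by $x$ or by a descendant of $x$. Put $\partial_x:=B_x\setminus U_x$ and $n_x:=|U_x\setminus S|$. The bags containing a given node form a subtree. Hence, all edges of $E_x$ have their ends in $U_x\cup\partial_x$, and $\partial_y\subseteq B_x$ for every child $y$ of $x$. The owner of an edge also owns one of its ends, so $|E_x|\le\tau|U_x|$. Since the depth is logarithmic,

$$\sum_x(|U_x|+1)=O(n\log n). \tag{1}$$

For a labeling $\ell$ of $U_x\cup\partial_x$, let $\mathsf{gain}_x(\ell)$ and $\mathsf{cost}_x(\ell)$ count only the nodes of $U_x$ and the edges of $E_x$. For a labeling $\beta$ of $\partial_x$, define the *table*

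$$F_{x,\beta}(k):=\min\{\mathsf{cost}_x(\ell):\ \ell\text{ extends }\beta,\ \mathsf{gain}_x(\ell)\ge k\},\qquad k\in[0,n_x].$$

Every table is non-decreasing. Its entries are at most $|E_x|$, as all customers of $U_x$ may be labeled $1$. A leaf has the table $(0)$. The root has a single table, which equals $c$ by Lemma 1.

For a labeling $\gamma$ of $B_x$, let $g_\gamma$ and $c_\gamma$ be the gain and the cost of the nodes and edges owned by $x$ itself. Let $\Lambda_\gamma$ be the constant sequence with value $c_\gamma$ on $[0,g_\gamma]$. For a child $y$, we abbreviate $F_{y,\gamma|_{\partial_y}}$ by $F_{y,\gamma}$.

**Lemma 2** *If $x$ has the children $y$ and $y'$, then*

$$F_{x,\beta}=\min_\gamma\ F_{y,\gamma}\oplus F_{y',\gamma}\oplus\Lambda_\gamma, \tag{2}$$

*where $\gamma$ ranges over the at most $3^\tau$ labelings of $B_x$ that extend $\beta$.*

***Proof*** An extension of $\beta$ consists of such a $\gamma$ and of independent labelings of $U_y$ and $U_{y'}$. Gain and cost are sums over these three parts. The total gain is at least $k$ if and only if $k$ is a sum of three nonnegative integers, each bounded by the gain of the respective part. □

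**Lemma 3** *For a set $Z$ of customers, a smallest edge set separating $Z$ from $S$ can be found in time $O(n)$. All values $\kappa(v)$ can be computed in time $O(n\log n)$.*

***Proof*** We minimize the number of cut edges over all $0/1$-labelings that are $1$ on $Z$. For every bag $x$ and every $0/1$-labeling of $\partial_x$, store the least number of cut edges in $E_x$ over all $0/1$-extensions that are $1$ on $Z\cap U_x$. These numbers follow from those of the children in constant time, and backtracking yields the edge set.

For the second claim, compute the numbers once for $Z=\emptyset$. Passing to $Z=\{v\}$ affects only the owner of $v$ and its $O(\log n)$ ancestors. □

### 3.1 Near-convexity of the tables

A bag $x$ is *hub-free* if $U_x$ contains no hub. Let $d_x$ be the height of $x$, where leaves have height zero. We show that below a hub-free bag, any convex combination of two labelings can be rounded at small cost. The loss is confined to one downward path of the decomposition. A loss of this kind also appears in the rounding of tree knapsack solutions by Linhares and Swamy (2017).

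**Lemma 4** *Let $x$ be hub-free, let $\ell_0,\ell_1$ be labelings of $U_x\cup\partial_x$, and let $0\le\alpha\le1$. Let $\beta$ be a labeling of $\partial_x$ such that*

$$\beta(v)=*\quad\text{or}\quad\beta(v)=\ell_0(v)=\ell_1(v) \tag{3}$$

*for every $v\in\partial_x$. Then $\beta$ has an extension $\ell$ to $U_x\cup\partial_x$ with*

$$\begin{aligned}\mathsf{gain}_x(\ell)&\ge(1-\alpha)\,\mathsf{gain}_x(\ell_0)+\alpha\,\mathsf{gain}_x(\ell_1),\\ \mathsf{cost}_x(\ell)&\le(1-\alpha)\,\mathsf{cost}_x(\ell_0)+\alpha\,\mathsf{cost}_x(\ell_1)+\tau Dd_x.\end{aligned}$$

***Proof*** We use induction on $d_x$. A leaf owns nothing, so let $x$ have the children $y$ and $y'$.

Extend $\beta$ to a labeling $\gamma$ of $B_x$ by giving $*$ to all customers owned by $x$ and $0$ to all facilities. This is allowed because $x$ is hub-free. Now $\gamma$ satisfies (3) on all of $B_x$. On the nodes owned by $x$, it gains at least as much as each of $\ell_0$ and $\ell_1$. An edge owned by $x$ that is cut by $\gamma$ is cut by both $\ell_0$ and $\ell_1$. The new labels $*$ cost at most $\tau D$.

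For a child $w\in\{y,y'\}$ and a real number $\xi$, put

$$G_w(\xi):=(1-\xi)\,\mathsf{gain}_w(\ell_0)+\xi\,\mathsf{gain}_w(\ell_1),$$

and define $C_w(\xi)$ in the same way from the costs. Consider the linear program

$$\min\{C_y(\xi)+C_{y'}(\xi') : G_y(\xi)+G_{y'}(\xi')\ge G_y(\alpha)+G_{y'}(\alpha),\ 0\le\xi,\xi'\le1\}.$$

The point $(\alpha,\alpha)$ is feasible, so an optimal vertex $(\xi,\xi')$ has value at most $C_y(\alpha)+C_{y'}(\alpha)$. There is only one constraint besides the bounds. Hence, one coordinate of this vertex is integral, say $\xi'\in\{0,1\}$.

Label $U_{y'}$ according to $\ell_{\xi'}$. On $\partial_{y'}$, the labeling $\gamma$ differs from $\ell_{\xi'}$ only by labels $*$, which create no cut edges. This part therefore has gain $G_{y'}(\xi')$ and cost at most $C_{y'}(\xi')$.

Label $U_y$ by the induction hypothesis, applied with $\xi$ and $\gamma|_{\partial_y}$. This part has gain at least $G_y(\xi)$ and cost at most $C_y(\xi)+\tau D(d_x-1)$. Adding the three parts proves the claim. □

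**Theorem 1** *Let $H:=\tau Dd_{\mathrm{root}}=O(D\log n)$. Every table of a hub-free bag is $H$-near-convex. In particular, if there are no hubs, then $c$ is $H$-near-convex.*

***Proof*** Let $F=F_{x,\beta}$ and $k\in[0,n_x]$. There are indices $k_0,k_1$ and a number $0\le\alpha\le1$ with

$$k=(1-\alpha)k_0+\alpha k_1,\qquad \check F(k)=(1-\alpha)F(k_0)+\alpha F(k_1).$$

Apply Lemma 4 to two extensions of $\beta$ that attain $F(k_0)$ and $F(k_1)$. The resulting labeling has gain at least $k$ and cost at most $\check F(k)+H$. □

***Example 1*** The linear dependence on $D$ cannot be avoided. Join a central customer to $D$ facilities by disjoint paths of length two. There are no hubs, and $c(k)=\min\{2k,D\}$ for $k\in[0,D+1]$. The lower hull is $\check c(k)=kD/(D+1)$, so the difference at $k=\lceil D/2\rceil$ is at least $D/2$.

### 3.2 Convolution with a near-convex table

Bringmann and Cassis (2023) convolve two $H$-near-convex sequences of total length $m$ in time $O(mH)$ up to logarithmic factors. This suffices if there are no hubs. To handle hubs, we need a variant in which one sequence is arbitrary. The plan of covering the relevant index pairs by almost linear blocks is taken from their work and from Bateni et al. (2018).

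**Lemma 5** *Let $f$ on $[0,p]$ and $g$ on $[0,q]$ be integer sequences with $p+q\le n$ and entries of absolute value $n^{O(1)}$. Suppose that $g$ is $H$-near-convex for a given integer $1\le H\le n^{O(1)}$. Then $f\oplus g$ can be computed in time $O((p+q+1)H\log^2n)$.*

***Proof*** Let $u:=\check g$, and let $\sigma(j):=u(j+1)-u(j)$ be its non-decreasing slopes. An index $i\in[0,p]$ is *admissible* for $k$ if $k-i\in[0,q]$. It is a *witness* for $k$ if it attains $(f\oplus g)(k)$. For a witness $i$ and any admissible $i'$, we have

$$f(i)+u(k-i)\le f(i')+u(k-i')+H. \tag{4}$$

Let $\pi(k)$ be the smallest admissible minimizer of $f(i)+u(k-i)$. Then $\pi$ is non-decreasing. Indeed, suppose $k<k'$ and $\pi(k)>\pi(k')$. Exchanging the two indices is admissible, and by convexity it does not increase the sum of the two values. So $\pi(k')$ is also a minimizer for $k$, a contradiction. Hence, divide and conquer computes $\pi$ in time $O((p+q+1)\log n)$.

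*Step 1: pieces.* The *spread* of an interval $[j_1,j_2]\subseteq[0,q]$ with $j_1<j_2$ is $\sigma(j_2-1)-\sigma(j_1)$. An interval $J=[a,a+s-1]$ is *dyadic* of length $s$ if $s$ is a power of two dividing $a$. Put $J^+:=[a-s,a+2s-1]$. We call $J$ *flat* if $s=1$, or if $J^+\subseteq[0,q]$ and $J^+$ has spread at most $2H/s$.

The maximal flat dyadic intervals in $[0,q]$ are the *pieces*. They partition $[0,q]$, can be found in linear time, and have the following property.

(P) If $[j_1,j_2]\subseteq[0,q]$ has spread at most $H/s$, then no piece of length $s$ lies in $[j_1+3s,\,j_2-3s]$.

Indeed, the dyadic interval of length $2s$ containing such a piece would be flat.

*Step 2: candidates.* Fix a power of two $s\le q+1$. Partition $[0,p+q]$ into blocks $K=[a,a+s-1]\cap[0,p+q]$, where $s$ divides $a$. For such a block, let

$$i^-:=\pi(a-s),\qquad i^+:=\pi(a+2s),\qquad Q:=[a-i^+,\ a+s-i^-].$$

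Here $\pi$ is read as $0$ to the left of its domain and as $p$ to the right of it. The *candidates* of $K$ are the pieces of length $s$ that meet $Q$, together with the ten nearest pieces of length $s$ on either side of $Q$.

A block has $O(1+(i^+-i^-)/s)$ candidates. By monotonicity of $\pi$, the differences $i^+-i^-$ sum to at most $3p$ over all blocks. Thus, there are $O((p+q+1)/s)$ pairs of a block and one of its candidates, and they can be listed by binary search.

Let $i$ be a witness for $k\in K$, and suppose that $j:=k-i$ lies in a piece $J$ of length $s$. We claim that $J$ is a candidate of $K$. This is clear if $j\in Q$.

Suppose that $j$ lies to the left of $Q$. Then $i>i^+$, so $i^+<p$ and $a+2s$ lies in the domain of $\pi$. Put $d:=a+2s-k\in[s,2s]$ and $j':=k-i^+\in Q$. We have $0\le j<j'$ and $j'+d\le q$. By (4) and the choice of $i^+=\pi(k+d)$,

$$f(i)+u(j)\le f(i^+)+u(j')+H,\qquad f(i^+)+u(j'+d)\le f(i)+u(j+d).$$

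Adding these inequalities gives

$$d\,\big(\sigma(j')-\sigma(j+d-1)\big)\le\big(u(j'+d)-u(j')\big)-\big(u(j+d)-u(j)\big)\le H.$$

Thus, if $j+2s<j'$, the interval $[j+2s,j']$ has spread at most $H/s$. By (P), no piece of length $s$ lies in $[j+5s,j'-3s]$. This is trivially true also if $j+2s\ge j'$. Every piece of length $s$ that meets $[j,j']$ therefore meets $[j,j+5s-1]$ or $[j'-3s+1,j']$. There are at most $6+4$ such pieces. They include $J$ and all pieces of length $s$ between $J$ and $Q$, so $J$ is a candidate.

If $j$ lies to the right of $Q$, then $i<i^-$, so $a-s$ lies in the domain of $\pi$. Put $d:=k-a+s\in[s,2s]$ and $j':=k-i^-\in Q$. Now $0\le j'-d$ and $j'<j\le q$. The same two comparisons, made at $k$ and $k-d$, give

$$d\,\big(\sigma(j-d)-\sigma(j'-1)\big)\le H.$$

By (P), no piece of length $s$ lies in $[j'+3s,j-5s]$, and the claim follows as before.

*Step 3: evaluating a pair.* Let $J$ be a candidate of $K$, and let $I:=\{k-j:k\in K,\ j\in J\}\cap[0,p]$. We skip the pair if $I$ is empty. If $s=1$, we evaluate the single sum directly.

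Otherwise, $k-i\in J^+\subseteq[0,q]$ for all $k\in K$ and $i\in I$. Put $\lambda:=\sigma(\min J^+)$. On $J^+$, the function $u(j)-\lambda j$ varies by at most $3s\cdot2H/s=6H$. Hence, $g(j)-\lambda j$ varies there by at most $7H$. Let

$$\rho:=\min_{i\in I}\,(f(i)-\lambda i),\qquad \rho':=\min_{j\in J}\,(g(j)-\lambda j),\qquad I':=\{i\in I: f(i)-\lambda i\le\rho+7H\}.$$

Every witness $i\in I$ for an index $k\in K$ belongs to $I'$, since otherwise the index attaining $\rho$ would give a smaller sum.

For fixed $k$, all integers $f(i)+g(j)$ with $i\in I'$, $j\in J$ and $i+j=k$ lie between $\lambda k+\rho+\rho'$ and $\lambda k+\rho+\rho'+14H$. They are thus determined by their residues modulo $M:=14H+1$. These residues can be read off from the product

$$\Big(\sum_{i\in I'}X^{i-\min I}\,Y^{f(i)\bmod M}\Big)\Big(\sum_{j\in J}X^{j-\min J}\,Y^{g(j)\bmod M}\Big).$$

After substituting $X=Y^{2M}$, the product is computed in time $O(sH\log n)$. For each $k\in K$, we record the least sum found.

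Every recorded value is a sum $f(i)+g(k-i)$. By Step 2, the optimal sum for each $k$ is recorded for some pair. Each of the $O(\log n)$ values of $s$ takes time $O((p+q+1)H\log n)$. □

### 3.3 Dynamic program for Problem 1

The tables of all hub-free bags can now be computed bottom-up from (2). The other tables need not be near-convex, so we never convolve two of them. Instead, we pass one running sequence through the upper part of the decomposition and add the hub-free tables to it one at a time. To keep the number of passes small, we use the heavy-light recursion of Kumabe et al. (2018), measuring a subtree by its number of hubs.

**Algorithm 1:** Extend$(x,f)$

**Input:** A bag $x$ and a sequence $f$; the tables of all hub-free bags are known

**Output:** The sequences $f\oplus F_{x,\beta}$ for all labelings $\beta$ of $\partial_x$

1. If $x$ is hub-free, compute all $f\oplus F_{x,\beta}$ by Lemma 5 and return them.
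2. Name the children $y,y'$ of $x$ such that $U_y$ contains at least as many hubs as $U_{y'}$.
3. Call Extend$(y,f)$ once. This gives $f_\gamma:=f\oplus F_{y,\gamma}$ for all labelings $\gamma$ of $B_x$.
4. For every $\gamma$, call Extend$(y',f_\gamma)$ and keep $f'_\gamma:=f_\gamma\oplus F_{y',\gamma}$.
5. For every $\beta$, return the minimum of $f'_\gamma\oplus\Lambda_\gamma$ over all $\gamma$ extending $\beta$.

**Theorem 2** *Let $t$ be fixed, let $1\le D\le n$ be an integer, and let $h$ be the number of customers $v$ with $\kappa(v)>D$. On graphs of treewidth at most $t$, and in particular on trees, Problem 1 can be solved deterministically in time*

$$O\big(D\,(h+1)^{5t+6}\,n\log^4n\big).$$

*The whole interdiction curve is computed within the same bound.*

***Proof*** We find the hubs by Lemma 3 and compute the tables of all hub-free bags by (2). By Theorem 1 and Lemma 5, bag $x$ takes time $O((n_x+1)D\log^3n)$. By (1), this phase takes time $O(Dn\log^4n)$. If $h=0$, it already yields $c$.

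If $h\ge1$, we call Extend$(\mathrm{root},(0))$. By (2), associativity and distributivity, every call returns the stated output. Hence, we obtain $c$. By induction, the input of each call at $x$ is defined on an interval $[0,p]$ with $p+n_x\le n$, and its entries are at most $|E\setminus E_x|$. Apart from its recursive calls, a call therefore takes time $O(Dn\log^3n)$.

At most $O(h\log n)$ bags are not hub-free, and only these bags and their children are called. Passing to the child $y$ does not change the number of calls. Passing to the child $y'$ multiplies it by at most $3^\tau$ and at least halves the number of hubs. On the path to a called bag, the latter happens at most $1+\log_2h$ times. The total number of calls is thus

$$O\big(h^{1+\tau\log_23}\log n\big),\qquad\text{where}\quad 1+(3t+3)\log_23\le5t+6.$$

This proves the bound for the curve.

To obtain a strategy, we store all intermediate sequences and trace back the entry $c(k)$ for $k=z(r)$. At a pointwise minimum, we select a labeling $\gamma$ that attains it. At a convolution, we find a witness by a linear scan. This costs no more than the forward computation, and it produces a labeling with gain at least $k$ and cost at most $r$. Let $Z$ be the set of nodes with a nonzero label. By Lemma 1, a smallest edge set separating $Z$ from $S$ has at most $r$ edges. Lemma 3 finds such a set, and it is optimal for Problem 1. □

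We have not optimized the exponent of $h$. Since all connectivities are computed at the start, the algorithm can choose the best threshold $D$ itself.

**Corollary 1** *On trees with at least one facility, Problem 1 can be solved and the whole interdiction curve can be computed*

1. *in time $O(\min\{\Delta,|S|\}\,n\log^4n)$, where $\Delta$ is the maximum degree;*
2. *in time $n^{1+o(1)}$, if all but $n^{o(1)}$ customers have connectivity $n^{o(1)}$;*
3. *in time $O(n\log^5n)$ for a $1-o(1)$ fraction of all labeled trees on $n$ nodes, for every choice of $S$ and $r$.*

***Proof*** The first two claims are special cases of Theorem 2. The third follows from the first, since a uniformly random labeled tree has maximum degree $O(\log n)$ with probability $1-o(1)$ (Moon 1968). □

For instances with many hubs, we fall back on the method of Eiben et al. (2021), combined with Fact 2.

**Proposition 1** *For fixed $t$ and $\varepsilon>0$, Problem 1 can be solved deterministically in time $O(n^{1+\varepsilon}\sqrt r)$, without any assumption on hubs.*

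***Proof*** Take any $D$ and evaluate (2) bottom-up for all bags, replacing entries larger than $r+1$ by $r+1$. As all entries are nonnegative, this computes $\min\{F_{x,\beta},r+1\}$ correctly.

The sequences convolved at $x$ are non-decreasing. Their lengths and entries are $O(|U_x|+1)$, and their entries are at most $r+1$. By Fact 2, bag $x$ takes time $O((|U_x|+1)^{1+\varepsilon/2}\sqrt r)$. Summing with (1) gives the bound. A strategy is recovered as in Theorem 2. □

## 4 Equivalence with monotone convolution from treewidth two on

For the whole curve, Proposition 1 gives the exponent $3/2$. We now show that for $t\ge2$, lowering this exponent is equivalent to lowering that of the following problem.

**Problem 2** (Bounded monotone convolution)

Input: Non-decreasing sequences $A_1,A_2:[0,m]\to[0,m]$, where $m\ge2$

Task: Compute $A_1\oplus A_2$.

Eiben et al. (2021) reduce convolution to bisection by means of edge weights. No weights are available here, so we have to encode a sequence in a simple graph of near-linear size.

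Let $L=2^e$ with $e\ge1$, and put $W:=e+2$ and $N:=WL$. A function $a:\mathbb Z\to\mathbb Z_{\ge0}$ is *slow* if it is non-decreasing and $a(x+W)\le a(x)+1$ for all $x$. A *segment* of length $2^j$ is an interval $[v,v+2^j]\subseteq[0,L]$ such that $2^j$ divides $v$, where $0\le j\le e$.

**Definition 3** For a slow function $a$, the graph $\Gamma(a)$ is built as follows.

1. There are *main nodes* $0,\dots,L$. Node $L$ is a facility, and the others are customers.
2. For every segment $[v,w]$, there are $w-v$ customers, called its *links*. Each of them is adjacent to $v$ and $w$.
3. For $0\le i<L$, let $Y_i$ consist of the main nodes $0,\dots,i$ and all links adjacent to them. Main node $0$ receives $a(|Y_0|)$ pendant facilities. Each main node $1\le i<L$ receives $a(|Y_i|)-a(|Y_{i-1}|)$ pendant facilities.

The graph has $L+(e+1)L=N$ customers and $a(N)+1$ facilities. Its treewidth is at most two. To see this, take for each segment of length at least two a bag with its ends and its midpoint, and arrange these bags by inclusion. Then attach one bag for every link and every pendant facility, containing that node and its neighbors.

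**Lemma 6** *Every set $Y$ of customers of $\Gamma(a)$ with $0\in Y$ satisfies*

$$|\delta(Y)|\ge2L-1+a(|Y|).$$

*Equality holds for $Y_0,\dots,Y_{L-1}$.*

***Proof*** Call a segment *split* if exactly one of its ends lies in $Y$. The set $Y_i$ splits exactly one segment of each length, and it is adjacent to $a(|Y_i|)$ pendant facilities. This proves the equality. We now transform an arbitrary $Y$ into some $Y_i$ without increasing $|\delta(Y)|-a(|Y|)$.

Adding a link that has a neighbor in $Y$ does not increase $|\delta(Y)|$ and does not decrease $a(|Y|)$. Removing a link that has no neighbor in $Y$ lowers $|\delta(Y)|$ by two and $a(|Y|)$ by at most one. So we may assume that $Y$ contains exactly the links adjacent to its main nodes, and we maintain this property below. Then $|\delta(Y)|$ is the total length of the split segments plus the number of pendant facilities adjacent to $Y$.

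Suppose that a segment $[v,w]$ of length $s\ge2$ is not split, but its midpoint lies on the other side of the cut than its ends. Move all main nodes strictly between $v$ and $w$ to the side of the ends, and update the links. Only proper subsegments of $[v,w]$ have an end among these nodes. Both halves of $[v,w]$ were split, and now no subsegment is. Hence, the total split length drops by at least $s$.

The interior main nodes and the links of the proper subsegments number at most $(e+1)s\le Ws$. There are two cases.

- The nodes are moved out of $Y$. Then no pendant facility becomes adjacent to $Y$. Moreover, $|Y|$ drops by at most $Ws$, so $a(|Y|)$ drops by at most $s$.
- The nodes are moved into $Y$. Then $a(|Y|)$ does not drop. Since $|Y_{w-1}|-|Y_v|\le Ws$, at most $a(|Y_{w-1}|)-a(|Y_v|)\le s$ pendant facilities become adjacent to $Y$.

In both cases, $|\delta(Y)|-a(|Y|)$ does not increase. The total split length strictly decreases, so the process ends.

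At the end, induction on the length shows that all main nodes of an unsplit segment lie on the same side. The segment $[0,L]$ is split, and every split segment of length at least two has exactly one split half. Hence, the side changes exactly once along $0,\dots,L$. This means that $Y=Y_i$ for some $i$. □

**Theorem 3** *Fix $t\ge2$ and a real number $\mu\ge1$. The following statements are equivalent.*

(a) *Problem 2 is solvable in time $O(m^{\mu+\varepsilon})$ for every $\varepsilon>0$.*

(b) *The interdiction curve of simple graphs of treewidth at most $t$ is computable in time $O(n^{\mu+\varepsilon})$ for every $\varepsilon>0$.*

***Proof*** Assume (a), and evaluate (2) bottom-up. The tables at bag $x$ are non-decreasing and have lengths and entries $O(|U_x|+1)$. After padding with sufficiently large entries, each convolution is an instance of Problem 2 with $m=O(|U_x|+1)$. By (1), the total time is $O(n^{\mu+\varepsilon}\log n)$, which gives (b).

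Now assume (b). Given $A_1$ and $A_2$, let $C:=A_1\oplus A_2$, which is non-decreasing. Let $L$ be the smallest power of two with $L\ge2m$, and define $W$ and $N$ as above. For $\nu=1,2$, the function

$$a_\nu(x):=\min_{i\in[0,m]}\ \max\{A_\nu(i),\ \lceil x/W\rceil-i\}$$

is slow, and $a_\nu(x)\le2L$ for $x\le2N$. Each value can be found by binary search, since one argument of the maximum is non-decreasing in $i$ and the other is decreasing.

*Shifts.* Lemma 6 guarantees equality only at the sizes in $\Phi:=\{|Y_0|,\dots,|Y_{L-1}|\}\subseteq[1,N]$. This set does not depend on $a$. Each point of $[0,N]$ lies in $\Phi+\theta$ for exactly $L$ of the shifts $\theta\in[-N,N]$. Thus, for any subset of $[0,N]$, some shift covers a fraction of at least $L/(2N+1)\ge1/(3W)$ of it. A best shift is found by one polynomial multiplication. Choosing shifts greedily, we obtain a set $\Theta$ of $O(W\log N)=O(\log^2m)$ shifts with $[0,N]\subseteq\Phi+\Theta$.

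*Instances.* For each $\theta=(\theta_1,\theta_2)\in\Theta^2$, take the graphs $\Gamma(a_1(\cdot+\theta_1))$ and $\Gamma(a_2(\cdot+\theta_2))$, and identify their facilities $L$. Attach $P:=2N+8L$ pendant customers to each of the two main nodes $0$. The resulting graph is simple, has treewidth at most two, and has $O(m\log m)$ nodes. We compute its cost function $c_\theta$ by (b) and put

$$\psi_\theta(x):=c_\theta(2P+x-\theta_1-\theta_2)-(4L-2)\qquad\text{for }0\le x-\theta_1-\theta_2\le2N.$$

Cutting off all customers costs at most $4L-2+4L<8L$. A set of at least $2P$ customers omits at most $2N$ customers. If it omits a main node $0$, it still contains at least $8L$ pendant customers of that node, so it is not optimal. Hence, optimal sets contain both main nodes $0$.

Let $\psi(x)$ be the minimum of all values $\psi_\theta(x)$ that are defined. Lemma 6 and the choice of $\Theta$ give two properties.

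(i) Whenever $\psi(x)$ is defined, there are integers $x_1,x_2$ with $x_1+x_2\ge x$ and $a_1(x_1)+a_2(x_2)\le\psi(x)$.

(ii) For all $x_1,x_2\in[0,N]$, the value $\psi(x_1+x_2)$ is defined and is at most $a_1(x_1)+a_2(x_2)$.

For (i), apply the inequality of Lemma 6 to the two parts of an optimal set. For (ii), choose $\theta_\nu$ with $x_\nu-\theta_\nu\in\Phi$, and take the two corresponding sets $Y_i$ together with all pendant customers.

*Decoding.* For $k\in[0,2m]$ and integers $x,y$, we claim that

$$\psi(x)\le y\ \text{ and }\ x\ge W(k+y)\quad\Longrightarrow\quad C(k)\le y. \tag{5}$$

Take $x_1,x_2$ from (i), and let $i_\nu$ attain the minimum in $a_\nu(x_\nu)$. Then $A_1(i_1)+A_2(i_2)\le y$ and

$$k+y-i_1-i_2\le\lceil x_1/W\rceil-i_1+\lceil x_2/W\rceil-i_2\le y.$$

So $i_1+i_2\ge k$, and $C(k)\le C(i_1+i_2)\le y$. This proves (5).

Next, let $i_1+i_2=k$ attain $C(k)$, and put $x_\nu:=W(i_\nu+A_\nu(i_\nu))\in[0,N]$. Then $a_\nu(x_\nu)\le A_\nu(i_\nu)$, so (ii) gives $\psi(W(k+C(k)))\le C(k)$. By (5), the inequality cannot be strict. Therefore,

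$$\psi\big(W(k+C(k))\big)=C(k). \tag{6}$$

Let every $w\in[0,2L]$ propose the value $y=\psi(Ww)$ for the index $k=w-y$, provided that $k\in[0,2m]$. By (5), no proposal for $k$ is smaller than $C(k)$. By (6), the value $C(k)$ is proposed. Taking minima thus yields $C$.

We have used $O(\log^4m)$ instances with $O(m\log m)$ nodes each, and further time $m\log^{O(1)}m$. This gives (a). □

## 4 Conclusion

We have strengthened the polynomial-time theorem of Fröhlich and Ruzika (2022) to a near-linear bound for trees in which all but polylogarithmically many customers have polylogarithmic connectivity. The bound covers the optimal values of all budgets and holds for every fixed treewidth. The reason is structural: away from the hubs, the number of edges needed to cut off $k$ customers is within $O(D\log n)$ of a convex function of $k$. With unrestricted hubs and a treewidth bound of at least two, computing the whole curve has the same exponent as bounded monotone convolution.

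The case of trees with many hubs remains open. Our best bound there is $O(n^{1+\varepsilon}\sqrt r)$, and the reduction of Sect. 4 does not apply because it relies on parallel paths. It would also be interesting to know whether near-convexity helps the locator, who has to place the facilities before the interdiction takes place.

## References

Abbasi A, Friedman E, Golubchik L, Khuller S, Paolieri M (2026) Efficient algorithms for interdicting facilities in trees and bounded treewidth graphs. Preprint (cited from memory; not used in any proof)

Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783

Bateni M, Hajiaghayi M, Seddighin S, Stein C (2018) Fast algorithms for knapsack via convolution and prediction. In: Proceedings of STOC 2018. arXiv:1811.12554

Bodlaender HL (1996) A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J Comput 25(6):1305–1317

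Bodlaender HL, Hagerup T (1998) Parallel algorithms with optimal speedup for bounded treewidth. SIAM J Comput 27(6):1725–1746

Bringmann K, Cassis A (2023) Faster 0-1-knapsack via near-convex min-plus-convolution. In: Proceedings of ESA 2023. arXiv:2305.01593

Bringmann K, Dürr A, Polak A (2024) Even faster knapsack via rectangular monotone min-plus convolution and balancing. arXiv:2404.05681

Chan TM, Lewenstein M (2015) Clustered integer 3SUM via additive combinatorics. In: Proceedings of STOC 2015

Chi S, Duan R, Xie T, Zhang T (2022) Faster min-plus product for monotone instances. In: Proceedings of STOC 2022. arXiv:2204.04500

Cygan M, Mucha M, Węgrzycki K, Włodarczyk M (2019) On problems equivalent to (min,+)-convolution. ACM Trans Algorithms 15(1). arXiv:1702.07669

Eiben E, Lokshtanov D, Mouawad AE (2021) Bisection of bounded treewidth graphs by convolutions. J Comput Syst Sci 119:125–132

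Fröhlich N, Ruzika S (2021) On the hardness of covering-interdiction problems. Theor Comput Sci. https://doi.org/10.1016/j.tcs.2021.04.007

Fröhlich N, Ruzika S (2022) Interdicting facilities in tree networks. TOP 30:95–118

Hayrapetyan A, Kempe D, Pál M, Svitkina Z (2005) Unbalanced graph cuts. In: Proceedings of ESA 2005

Jin C, Park J, Saha B, Xu Y (2026) Deterministic monotone min-plus product and convolution. arXiv:2605.07150

Kumabe S, Maehara T, Sin'ya R (2018) Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem. arXiv:1807.04942

Leiß L, Heller T, Schäfer LE, Streicher M, Ruzika S (2023) p-median location interdiction on trees. arXiv:2301.13723

Linhares A, Swamy C (2017) Improved algorithms for MST and metric-TSP interdiction. In: Proceedings of ICALP 2017. arXiv:1706.00034

Moon JW (1968) On the maximum degree in a random tree. Mich Math J 15:429–432
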